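# Consistency of Noise-Resilient Extended Dynamic Mode Decomposition: A Short Proof by Separation of Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short, self-contained proof of the consistency theorem stated by Haseli and Cortés for noise-resilient extended dynamic mode decomposition. The theorem concerns an exact linear relation between dictionary snapshots, with a positive definite limiting Gram matrix and independent noise rows. The lifted errors have known means and known covariances, the latter bounded above and below. A geometric series separates the unknown subspace from the weights, so the required uniform convergence follows from finitely many ordinary averages. Two conditions must be made explicit: the weights are the true row covariances, and the errors have uniformly bounded moments of some order above two. The second already follows from the original hypotheses when the dictionary has at least two functions. Counterexamples show that neither can be dropped. Under the same assumptions, the proof also gives consistency of the closed-form variant of the method. The original claim that the two methods eventually have identical minimizers is false.**

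## I. INTRODUCTION

Extended dynamic mode decomposition (EDMD) [2] estimates the action of the Koopman operator on a dictionary of functions by linear regression. Measurement noise corrupts both sides of this regression. A nonlinear dictionary also gives each snapshot its own error mean and covariance. Haseli and Cortés [1] address these effects with noise-resilient EDMD (NREDMD), which subtracts the means and solves an element-wise weighted total least squares (EWTLS) problem. Their main statistical result is that NREDMD is consistent [1, Theorem 4.6]. They also state that it eventually shares its minimizer with a closed-form variant [1, Theorem 5.4]. Proofs are omitted in [1].

*Literature Review.* When all rows have the same error covariance, total least squares (TLS) is an eigenvalue problem. Its consistency is treated by Gleser [3] and, under weaker conditions, by Shklyar [4]. With unequal covariances the cost no longer depends on a single sample matrix, and its fluctuations must be controlled uniformly in the unknown parameter.

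The closest earlier work is the EWTLS consistency theorem of Kukush and Van Huffel [5, Theorem 2], whose hypotheses I take from the restatement in [6]. For a dictionary of $n$ functions, it requires error moments of order $2r$ with $r\ge2$ and $r>n(3n-1)/2$. As I recall it, the proof controls the supremum through high moments of the increments of a random field. That theorem allows error-free columns and more general regressors, which are not considered in [1] or here.

Several ingredients below are classical. The reduced cost goes back to Sprent [7] and is the one used in [5]. Estimating a subspace before recovering the matrix is standard in TLS [4]. Deducing consistency from uniform convergence on a compact set is the scheme of, e.g., Jennrich [8]. Finite-dimensional approximation is a familiar route to laws of large numbers in Banach spaces [9].

*Statement of Contributions:* I prove the consistency theorem of [1] from first principles.¹ The simplification is in the uniform convergence step. The matrix of the reduced cost is a uniform limit of polynomials in the subspace basis and the weight, and in each monomial the basis factors out of the sum over snapshots. No covering argument, increment estimate, or maximal inequality is needed. The probabilistic tools are the variance of a sum, truncation, and Markov's inequality. Any $r>1$ suffices in every dimension.

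Read literally, [1, Theorem 4.6] includes two cases in which it is false: correlated errors within a snapshot pair, and $n=1$ with $r\le1$. I prove it in all other cases and give a counterexample for each of these two. I also disprove [1, Theorem 5.4], and show that the closed-form variant is nevertheless consistent under the assumptions used here.

¹ *Notation.* $\|\cdot\|$ is the Frobenius norm (the Euclidean norm on vectors), $\|\cdot\|_{\rm op}$ is the operator norm, and $\preceq$ is the semidefinite order. $[A,B]$ and $[A;B]$ denote horizontal and vertical concatenation. Sums over $i$ run from $1$ to $N$.

## II. PRELIMINARIES

### A. Weighted Distance to a Subspace

For $V\in\mathbb R^{2n\times n}$ of full column rank and $H\succ0$, let
$$F(V,H)=V(V^THV)^{-1}V^T .$$
This matrix depends on $V$ only through its range, and
$$\operatorname{Tr}\big(F(V,H)H\big)=n. \tag{1}$$
For every row vector $z\in\mathbb R^{1\times 2n}$,
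$$\min\{wH^{-1}w^T:(z+w)V=0\}=zF(V,H)z^T. \tag{2}$$
Indeed, $w_0=-zF(V,H)H$ is feasible and has this cost. Any other feasible point is $w_0+u$ with $uV=0$. Then $w_0H^{-1}u^T=0$, so the cost increases by $uH^{-1}u^T$. In particular, the minimizer is unique.

### B. The Koopman Operator and Lifted Data

The Koopman operator of the system $x^+=T(x)$ sends a function $f$ to $f\circ T$. Let $D(x)\in\mathbb R^{1\times n}$ be a dictionary ($n=N_d$ in [1]). Let $x_i$ and $y_i=T(x_i)$ be deterministic states, measured with additive noise as $\tilde x_i$ and $\tilde y_i$. Define
$$a_i=[D(x_i),D(y_i)],\qquad b_i=\mathbb E[D(\tilde x_i),D(\tilde y_i)]-a_i .$$
The debiased snapshots, their errors, and the error covariances are
$$z_i=[D(\tilde x_i),D(\tilde y_i)]-b_i,\qquad e_i=z_i-a_i,\qquad C_i=\mathbb E[e_i^Te_i].$$
Note that $\mathbb E e_i=0$. As in [1, Theorem 4.6], the exact $b_i$ and $C_i$ are used.

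## III. PROBLEM STATEMENT

Suppose that
$$D(y_i)=D(x_i)K_*\quad\text{for all } i, \tag{3}$$
as happens when the dictionary spans a Koopman-invariant subspace. Given weights $H_i\succ0$, estimate $K_*$ by solving
$$\begin{aligned}\underset{K,Z_1,\dots,Z_N}{\text{minimize}}\quad&\frac1N\sum_i Z_iH_i^{-1}Z_i^T\\ \text{subject to}\quad&(z_i+Z_i)[K;-I]=0,\quad i=1,\dots,N.\end{aligned} \tag{4}$$
NREDMD [1, (10)] takes $H_i$ to be the block-diagonal part of $C_i$. This equals $C_i$ whenever $D(\tilde x_i)$ and $D(\tilde y_i)$ are uncorrelated, for instance when the two measurements have independent noise.

The goal is to show that (4) with $H_i=C_i$ recovers $K_*$ under the following assumptions.

*Assumption 3.1:* The rows $e_i$ are independent.

*Assumption 3.2:* There are $\kappa,\mu>0$ with $\kappa I\preceq C_i\preceq\mu I$ for all $i$.

*Assumption 3.3:* $L:=\sup_i\mathbb E\|e_i\|^{2r}<\infty$ for some $r>1$.

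*Assumption 3.4:* $G_N:=\frac1N\sum_iD(x_i)^TD(x_i)$ converges to a positive definite matrix.

*Remark 3.5: (Relation to the Hypotheses of [1]):* Let the two halves of $e_i$ be uncorrelated, as the block-diagonal weights in [1] presuppose. Assumptions 3.1, 3.2 and 3.4 then follow from Assumptions 4.2, 4.3 and 4.5 of [1]. Assumption 4.4 of [1] bounds the moments of order $2r$ of $e_i+b_i$ for some $r>n^2/2$, and Assumption 4.3 bounds $b_i$. Together they give Assumption 3.3 whenever $r>1$, which is automatic for $n\ge2$. Thus Theorem 4.2 below contains [1, Theorem 4.6], apart from the two cases refuted in Examples 6.1 and 6.2. □

## IV. CONSISTENCY OF NREDMD

Consider the compact sets
$$\mathcal V=\{V\in\mathbb R^{2n\times n}:V^TV=I\},\qquad \mathcal H=\{H=H^T:\kappa I\preceq H\preceq\mu I\}.$$
By (2), solving (4) amounts to minimizing $Q_N([K;-I])$ over $K$, where
$$Q_N(V)=\frac1N\sum_i z_iF(V,H_i)z_i^T .$$
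Since $Q_N$ depends only on the range of $V$, it is enough to study it on $\mathcal V$. Write
$$q_N(V)=\mathbb E\,Q_N(V),\qquad \varepsilon_N=\max_{V\in\mathcal V}|Q_N(V)-q_N(V)| .$$

### A. Separating the Subspace from the Weights

*Lemma 4.1: (Uniform Convergence of the Cost):* Let (3) and Assumptions 3.1–3.4 hold. For any deterministic weights $H_i\in\mathcal H$, possibly depending on $N$, one has $\mathbb E\,\varepsilon_N\to0$. □

*Proof:* The matrices
$$W_i=z_i^Tz_i-\mathbb E[z_i^Tz_i]=a_i^Te_i+e_i^Ta_i+(e_i^Te_i-C_i)$$
satisfy
$$Q_N(V)-q_N(V)=\frac1N\sum_i\operatorname{Tr}\big(F(V,H_i)W_i\big).$$
By (3) and Assumption 3.4, $\frac1N\sum_i\|a_i\|^2$ is bounded. Also $\mathbb E\|e_i\|^2\le2n\mu$ and $\mathbb E\|W_i\|\le2(\|a_i\|^2+2n\mu)$. Hence $\frac1N\sum_i\mathbb E\|W_i\|\le M$ for a constant $M$.

We first check the ordinary weak law: for deterministic scalars $|h_i|\le1$, possibly depending on $N$,
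$$\mathbb E\Big\|\frac1N\sum_ih_iW_i\Big\|\to0. \tag{5}$$
Split $e_i^Te_i$ according to whether $\|e_i\|^2\le t$, and center both parts. The first part has norm at most $t$ before centering, and the second has expected norm at most $Lt^{1-r}$ before centering. Use additivity of variances for the terms $a_i^Te_i$ and for the first part, and the triangle inequality for the second. This bounds (5) by
$$\frac2N\Big(2n\mu\sum_i\|a_i\|^2\Big)^{1/2}+\frac t{\sqrt N}+2Lt^{1-r}.$$
Letting $N\to\infty$ and then $t\to\infty$ proves (5).

Now separate the variables. On $\mathcal V\times\mathcal H$, the symmetric matrix $I-V^THV/\mu$ has eigenvalues in $[0,1-\kappa/\mu]$. Therefore
$$F(V,H)=\frac1\mu\sum_{k\ge0}V\big(I-V^THV/\mu\big)^kV^T$$
uniformly on this set. Given $\delta>0$, truncate the series with error at most $\delta$ and expand it in monomials of the entries of $H$. The result is a finite sum $\sum_{j=1}^m h_j(H)P_j(V)$, with scalar monomials $h_j$ and matrix polynomials $P_j$. Rescale so that $|h_j|\le1$ on $\mathcal H$. Then
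$$\varepsilon_N\le\sum_{j=1}^m\Big(\max_{\mathcal V}\|P_j\|\Big)\Big\|\frac1N\sum_ih_j(H_i)W_i\Big\|+\frac\delta N\sum_i\|W_i\| .$$
Neither $m$ nor the $P_j$ depend on $N$, so (5) gives $\limsup_N\mathbb E\,\varepsilon_N\le\delta M$. Since $\delta$ is arbitrary, the result follows. ∎

### B. The Consistency Theorem

*Theorem 4.2: (Consistency of NREDMD):* Let (3) and Assumptions 3.1–3.4 hold, and take $H_i=C_i$. There are events of probability tending to one on which (4) has a solution and every solution satisfies $\|K-K_*\|\le\beta\sqrt{\varepsilon_N}$, for a constant $\beta$. In particular, the solutions converge to $K_*$ in probability. □

*Proof:* By (1), the noise contributes the same amount to the expected cost for every $V$:
$$\frac1N\sum_i\operatorname{Tr}\big(F(V,H_i)C_i\big)=n. \tag{6}$$
Hence $q_N(V)=n+\frac1N\sum_ia_iF(V,H_i)a_i^T$. By (3), $a_iV=D(x_i)[I,K_*]V$. Moreover, $F(V,H_i)\succeq VV^T/\mu$ on $\mathcal V$. Choose $c>0$ with $G_N\succeq c\mu I$ for all large $N$. For such $N$,
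$$q_N(V)\ge n+c\,\|[I,K_*]V\|^2,\qquad V\in\mathcal V .$$
If $V_*\in\mathcal V$ has the same range as $[K_*;-I]$, then $a_iV_*=0$ and $q_N(V_*)=n$.

The continuous function $Q_N$ attains its minimum on $\mathcal V$. Let $\hat V=[V_1;V_2]$ be any minimizer, with $n\times n$ blocks, and set $R=V_1+K_*V_2$. Then
$$n+c\|R\|^2\le q_N(\hat V)\le Q_N(\hat V)+\varepsilon_N\le Q_N(V_*)+\varepsilon_N\le n+2\varepsilon_N .$$
Consider the event $\varepsilon_N\le c/8$, whose probability tends to one by Lemma 4.1. On it $\|R\|\le1/2$, so every $u\in\mathbb R^n$ satisfies
$$\|u\|=\|\hat Vu\|\le\|V_1u\|+\|V_2u\|\le\tfrac12\|u\|+(1+\|K_*\|)\|V_2u\| .$$
Thus $V_2$ is invertible and $\|V_2^{-1}\|_{\rm op}\le2(1+\|K_*\|)$.

Put $K=-V_1V_2^{-1}$. The matrix $[K;-I]$ has the same range as $\hat V$. Since every competing $[K';-I]$ shares its range with an element of $\mathcal V$, this $K$ solves (4), with optimal value $\min_{\mathcal V}Q_N$. Conversely, orthonormalizing $[K';-I]$ for any solution $K'$ gives a minimizer on $\mathcal V$, so every solution arises in this way. Finally,
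$$\|K-K_*\|=\|RV_2^{-1}\|\le2(1+\|K_*\|)\sqrt{2\varepsilon_N/c},$$
which tends to zero in probability by Lemma 4.1. ∎

## V. CONSISTENCY OF THE CLOSED-FORM VARIANT

The closed-form variant [1, (12)] uses one pooled weight for all rows. When the $C_i$ are block diagonal, it is problem (4) with
$$H_i=\bar C_N:=\frac1N\sum_{j=1}^NC_j .$$
The proof above applies directly to this choice.

*Corollary 5.1: (Common Limit of the Two Methods):* Under (3) and Assumptions 3.1–3.4, the conclusions of Theorem 4.2 also hold for $H_i=\bar C_N$. Consequently, the difference between the two estimates tends to zero in probability. □

*Proof:* The proof of Theorem 4.2 uses only that the weights are deterministic elements of $\mathcal H$ satisfying (6). The matrix $\bar C_N$ lies in $\mathcal H$ by convexity. The left side of (6) becomes $\operatorname{Tr}(F(V,\bar C_N)\bar C_N)$, which equals $n$ by (1). ∎

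Example 6.3 shows that a common limit cannot be strengthened to eventual equality.

## VI. COUNTEREXAMPLES

This section is not needed for the proofs above. All examples have $n=1$ and weights $H_i=c_iI$. On unit vectors, the cost is then
$$Q_N(V)=V^TM_NV,\qquad M_N=\frac1N\sum_i c_i^{-1}z_i^Tz_i .$$
Suppose $M_N$ converges to a matrix with distinct eigenvalues and leading eigenvector $(1,k)$. Since $(K,-1)$ is orthogonal to $(1,K)$, problem (4) has a unique solution for all large $N$. Its matrix $K_N$ is determined by $(1,K_N)$ being a leading eigenvector of $M_N$, and $K_N\to k$.

*Example 6.1 (Correlation Within a Row):* Take $D(x)=x$, $T=0$ and $x_i=1$, so $y_i=0$ and $K_*=0$. Add the same standard normal variable $\xi_i$ to both measurements in row $i$, independently across rows. Assumptions 4.2–4.5 of [1] hold, and the block-diagonal weight is $I$. However, $z_i=(1+\xi_i,\xi_i)$, so almost surely
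$$M_N\to\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad K_N\to\frac{\sqrt5-1}2\ne K_* .$$
Thus block-diagonal weights can be inconsistent if the two halves of a row are correlated.

*Example 6.2 (One Function and Only Second Moments):* On $\mathbb R^2$, let
$$D(u,v)=1+v\operatorname{sgn}(u)\,\mathbf 1\{v^2|u|\le1\},\qquad\operatorname{sgn}(0)=0 .$$
Let $T(0,v)=(0,1)$, and let $T$ fix all other points. Then $D\circ T=D$, so $K_*=1$. Take $x_i=(0,i)$, so $y_i=(0,1)$. Give every measurement independent noise $(\xi,0)$, with $\xi$ uniform on $[-1,1]$.

The first entry of $e_i$ equals $\pm i$ with probability $1/(2i^2)$ each, and is zero otherwise. The second is an independent fair sign. Hence $b_i=0$, $C_i=I$, and Assumptions 4.2–4.5 of [1] hold for every $r\in(1/2,1]$. By the Borel–Cantelli lemma, the first entry is almost surely zero for all large $i$. Therefore, almost surely,
$$M_N\to\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad K_N\to\frac{\sqrt5+1}2\ne K_* .$$
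Thus $r>1$ cannot be replaced by $r=1$.

*Example 6.3 (No Common Minimizer):* Theorem 5.4 of [1] adds the constraints $\gamma\le\|Z_i\|^2\le\Gamma$ to both methods. It assumes Assumptions 4.2–4.5 of [1], the bounds $\gamma\le\|z_i\|^2\le\Gamma$, and uniqueness of both solutions for large $N$. It concludes that the solutions coincide for large $N$.

Fix any $0<\gamma<1$ and $\Gamma\ge40$. Let $D(u,v)=uv$ and $T(u,v)=(0,v)$, so $K_*=0$. Take $x_i=(2,\sigma_i)$, where $\sigma_1=2$ and $\sigma_i=1$ for $i\ge2$. Let the measurement errors be $(\xi_i,0)$ and $(\zeta_i,0)$, with all $\xi_i,\zeta_i$ independent fair signs. Then
$$z_i=\sigma_iw_i,\qquad w_i=(2+\xi_i,\zeta_i),\qquad b_i=0,\qquad C_i=\sigma_i^2I .$$
Assumptions 4.2–4.5 of [1] hold, and $2\le\|z_i\|^2\le40$.

First omit the added constraints. Up to positive scalar factors, the matrices of the two methods are
$$M_N=\frac1N\sum_iw_i^Tw_i,\qquad M_N'=M_N+\frac3Nw_1^Tw_1 .$$
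Both converge almost surely to $\operatorname{diag}(5,1)$. The solutions are therefore eventually unique, and their matrices $K_N,K_N'$ tend to $0$. For either method, the optimal corrections satisfy
$$\|Z_i\|^2=\frac{(z_{i1}K-z_{i2})^2}{1+K^2},$$
which tends to $\sigma_i^2\in\{1,4\}$ uniformly in $i$ as $K\to0$. So these solutions eventually satisfy the added constraints and are the unique solutions of the constrained problems.

If $K_N=K_N'$, then $(1,K_N)$ is an eigenvector of $M_N'-M_N$, and hence is parallel or orthogonal to $w_1$. This forces $|K_N|\in\{1/3,1,3\}$, which is impossible for large $N$. Thus, almost surely, the hypotheses of [1, Theorem 5.4] hold and the two solutions differ for every sufficiently large $N$.

## VII. CONCLUSIONS

Under (3) and Assumptions 3.1–3.4, with the true row covariances as weights, consistency of NREDMD follows from a trace identity, a geometric series, and the weak law of large numbers. The same argument covers the closed-form variant, although the two minimizers need not coincide. The results use exact error means and covariances. They do not cover the plug-in approximations of [1, Remark 4.7] or data that violate (3).
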